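# Ordering Pipelined Query Operators with a Bounded Number of Expensive Prerequisites

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of ordering pipelined filters under precedence constraints so as to minimize the expected total processing cost. Burge, Munagala and Srivastava gave evidence that this problem cannot be approximated within $n^\theta$ for some $\theta>0$, and left correlated selectivities open. We ask what $\theta$ is when the query has $n$ expensive operators and each operator needs at most $r$ of them, for a constant $r$.

For independent selectivities, we give a polynomial-time $O(n^{\theta_r+\epsilon})$-approximation, where $\theta_r=(\sqrt r-1)/(\sqrt r+1)$. Under the Hypergraph Dense versus Random conjecture, this exponent is optimal for every $r\ge2$. On $r$-uniform hypergraphs, the same algorithm approximates minimum $p$-union within $O(n^{\theta_r+\epsilon})$ and densest $k$-subhypergraph within $O(n^{(r-1)/4+\epsilon})$. For $r=3$, these exponents improve $0.4$ to $0.268$ and $0.698$ to $0.5$.

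For arbitrarily correlated selectivities, given by an explicit distribution, a randomized algorithm achieves the exponent $1-(\sqrt{27/8}-o(1))/\sqrt r$ as $r$ grows. We match the constant $\sqrt{27/8}$ with a planted distribution that provably fools low-degree tests. If it also fools polynomial-time algorithms, then for large $r$ correlation makes the problem strictly harder.

## 1. INTRODUCTION

We consider queries in which a stream of data items passes through a pipeline of operators, each of which may discard an item. Some operators are expensive, such as a call to a web service that fetches an attribute [18]. Others are essentially free, such as a comparison between attributes already fetched. A comparison can run only after the calls that supply its arguments, so the plan must obey precedence constraints.

Burge, Munagala and Srivastava [3] showed that this situation is hard to optimize under the *sum* cost metric. Their reduction from densest $k$-subgraph uses $n$ expensive operators, together with free filters that each depend on two of them. It rules out a ratio of $n^\theta$ for some small $\theta$, provided that densest $k$-subgraph is polynomially hard to approximate. It does not say what ratio is achievable.

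In this paper we let each operator need up to $r$ expensive operators, and call $r$ the *width* of the query. A conjunction of predicates, each on at most $r$ separately fetched attributes, has width $r$. Costs are arbitrary, and so is the number of free filters. We study two models of the data:

1. **Independent Selectivities**: Each filter passes an item with a known probability, independently of the others. This is the model of [3].
2. **Correlated Selectivities**: We are given a list of item types, their probabilities, and the filters that drop each type. This is the model of pipelined set cover [15]. Handling correlation is the first open direction named in [3].

For independent selectivities, we achieve the exponent
$$\theta_r=\frac{\sqrt r-1}{\sqrt r+1}=1-\frac{2}{\sqrt r}+O(1/r)$$
for every constant $r\geq 2$, up to an arbitrarily small $\epsilon$. This is the *log-density threshold*, at which planted random hypergraphs are conjectured to become hard [8]. Under that conjecture, therefore, worst-case queries are no harder than random ones.

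For correlated selectivities, the constant $2$ is replaced by $\sqrt{27/8}\approx1.837$. We give an algorithm that attains this constant as $r\to\infty$, and a layered planted distribution that matches it. The lower bound is unconditional only against low-degree tests. Its extension to all efficient algorithms is a hypothesis of ours, which we do not derive from a standard conjecture.

The rest of the paper is arranged as follows. Section 2 reduces ordering to two hypergraph problems. Section 3 develops the tool behind both algorithms, a decomposition of the unknown optimum into pieces that lie in polynomially many computable containers. Sections 4 and 5 treat independent and correlated selectivities, and Section 6 concludes.

### 1.1 Related Work

Without precedence constraints, correlated filters can be ordered within a factor of 4 [15]. With general constraints and $m$ unit-cost operators, McClintock, Mestre and Wirth give an $O(\sqrt m)$-approximation [14]; see also [19]. The related minimum $p$-union and red-blue set cover problems also have bounds in terms of the number $m$ of sets [8, 9]. In our setting $m$ can be of order $n^r$, so such bounds are trivial for large $r$.

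The log-density method is due to Bhaskara et al. [2], who obtained $n^{1/4+\epsilon}$ for densest $k$-subgraph. Chlamtáč, Dinitz and Krauthgamer [7] obtained $n^{\theta_2+\epsilon}$ for its minimization version. These are the cases $r=2$ of our Corollary 4.4. For 3-uniform hypergraphs, the best bounds we know of are $O(n^{0.698})$ for densest $k$-subhypergraph and $\tilde O(n^{2/5})$ for minimum $p$-union [6]. We know of no earlier worst-case algorithm that reaches the threshold in $n$ for any $r\ge3$. The correlated problem is an $r$-ary relative of Min-Rep [5]. For the related label cover problem, the threshold was reached on semi-random instances in [10].

Several of our ingredients are borrowed. Splitting a plan into stages of geometrically decreasing selectivity follows [3, 12]. Our containers resemble the caterpillar neighborhoods of [2]. We select them by a non-concentration condition of the Katz–Tao type [13], with a sliding parameter as in Sidney's decomposition [17]. Lemma 5.2 is a form of the minimal-fragment argument of Park and Pham [16], which builds on [1]. Low-degree lower bounds for ordinary planted subhypergraphs appear in [11].

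## 2. PRELIMINARIES

A query is a set $\mathcal F$ of operators with a partial order $\prec$ and costs $c(f)\ge0$. No operator increases the number of items. Let $R[S]$ be the probability that an item passes every operator in $S$. With independent selectivities $\sigma_f\le1$, we have $R[S]=\prod_{f\in S}\sigma_f$. A plan $\mathcal H$ is a linear extension of $\prec$. If $P_f$ is the set of operators placed before $f$, then
$$\mathrm{cost}(\mathcal H)=\sum_{f}c(f)\,R[P_f].$$

**Definition 2.1.** (Width). *An operator is expensive if its cost is positive. Let $N(f)$ be the set of expensive operators among $f$ and its prerequisites. The width of the query is $\max_f|N(f)|$.* □

Throughout, $n$ is the number of expensive operators and the width is at most a constant $r\ge2$. We fix a small $\epsilon=1/q$, with $q$ an integer, and put $\tau=\epsilon^2$. Logarithms are to base $n$ unless marked. The constant in $O(\epsilon)$ depends only on $r$, while other constants may also depend on $\epsilon$. We assume that $n$ is large enough for all such constants to be below $n^\tau$, since smaller queries can be solved by enumeration.

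### 2.1 From Plans to Hypergraphs

Let $V_1,\dots,V_r$ be disjoint vertex sets of size at most $n$. An *edge* has one vertex in each $V_i$. We are given integers $t_i=n^{\mu_i}\in[1,n]$ and are promised a hidden set $T$ with $|T\cap V_i|\le t_i$, in one of two settings.

- **Spanning problem.** We are given a multiset $E$ of at most $n^{3r}$ edges and a number $k$. The set $T$ contains at least $k$ of the edges.
- **Covering problem.** We are given $k=n^2$ items, each with a set of edges. A vertex set *covers* an item if it contains one of the item's edges. The set $T$ covers at least $k/(3(q+1)^r)$ items.

A *$(\rho,\gamma)$-solver* returns a set $U$ with $|U\cap V_i|\le\rho t_i$ for all $i$ that contains at least $\gamma k$ edges, or covers at least $\gamma k$ items, respectively.

**Lemma 2.2.** *A $(\rho,\gamma)$-solver for the spanning problem gives an $O(\rho n^\epsilon/\gamma)$-approximation for independent selectivities. For constant $\gamma$, a solver for the covering problem gives the same ratio for correlated selectivities, with high probability.*

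*Proof.* Let $D(S)=R[S]-R[\mathcal F]$. The cost of a plan is a fixed nonnegative term plus $\sum_fc(f)D(P_f)$, so it suffices to approximate this sum. For a set $U$ of expensive operators, the set $\mathcal F(U)=\{f:N(f)\subseteq U\}$ is closed under prerequisites and costs at most $c(U)$.

We build the plan in stages, starting with $\mathcal F(\emptyset)$. Suppose that $\mathcal F(U_0)$ has been placed and $p=D(\mathcal F(U_0))>0$. Let $C(p)$ be the cost of the shortest prefix of the optimal plan that has $D\le p$. We try all powers of two in the range of the costs, and so obtain a value $C$ between $C(p/2)$ and $2C(p/2)$. Some set $T$ of cost at most $C$ then halves $p$. We show below how to find a set $U$ of cost $O(\rho n^\epsilon C)$ that multiplies $p$ by $1-\Omega(\gamma)$. Among all guesses that make this much progress we keep the cheapest, and extend the plan to $\mathcal F(U_0\cup U)$. When $p=0$, we append the remaining operators in any feasible order.

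There are at most $n$ stages. Let $p_1>p_2>\cdots$ be their values of $p$. The function $C(\cdot)$ is nonincreasing, so
$$\sum_mp_m\,C(p_m/2)=O(1/\gamma)\int_0^1C(p)\,dp .$$
The integral is the optimal value of $\sum_fc(f)D(P_f)$. This gives the ratio, and it remains to find $U$.

*Independent selectivities.* Give each unplaced operator the weight $-\ln\sigma_f$. Let $Z$ be the total weight and $\hat z=\min(1,Z)$. Placing weight $z$ removes a fraction $(1-e^{-z})/(1-e^{-Z})$ of $p$. Hence $T$ enables weight at least $\hat z/4$, and weight $\Omega(\gamma\hat z)$ makes the required progress. Group the operators by $N(f)$, and represent a group of weight $z$ by $\lfloor8n^r\min(z,\hat z)/\hat z\rfloor$ copies of $N(f)$. There are at most $8n^{2r}$ copies, $T$ contains at least $n^r$ of them, and any $\Omega(\gamma n^r)$ copies suffice.

*Correlated selectivities.* Draw $n^2$ items, conditioned on passing $\mathcal F(U_0)$ but not $\mathcal F$. Give each item the sets $N(f)$ of the filters that drop it. By Hoeffding's inequality, with high probability the covered fraction is accurate to within $o(1)$ for all $2^n$ sets $U$.

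In both cases, write each $N(f)$ as an $r$-tuple, repeating entries if necessary. Discard tuples that contain an operator of cost above $C$, and round the other costs up to one of $C,Cn^{-\epsilon},\dots,C/n$. Guess the most useful of the $(q+1)^r$ patterns $(w_1,\dots,w_r)$ of rounded costs. Let $V_i$ be a copy of the operators of rounded cost $w_i$, and guess $t_i=|T\cap V_i|$. Then $t_iw_i\le n^\epsilon C$, so the solver's output costs at most $r\rho n^\epsilon C$. □

## 3. DECOMPOSING THE HIDDEN SOLUTION

For $J\subseteq[r]$, a *hypergraph over $J$* is a multiset $W$ of tuples, each with one vertex in every $V_i$ for $i\in J$. Copies of a tuple are distinguishable. We write $V_i(W)$ for the set of vertices of $V_i$ that $W$ uses. All hypergraphs below have at most $n^{3r}$ tuples.

### 3.1 The Library

Both algorithms build a *library* $\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$ of hypergraphs and vertex sets. Initially it holds the input hypergraph, the empty vertex set and all single vertices. Each round applies the following operations to existing members in all possible ways:

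1. Form $V_i(W)$, or the union of two vertex sets.
2. Form the set of vertices of $V_i$ whose degree in $W$ exceeds a given integer, or its complement in $V_i$.
3. Keep the tuples of $W$ whose $i$th vertex lies in a vertex set $Q$.

Each algorithm adds operations of its own. The number of rounds is a constant large enough for all the depths used below, so the library has polynomial size.

### 3.2 Cells

A cell pairs a library member $W$ with a piece $X$ of the hidden solution that is not concentrated in any simple part of $W$. Cells occur only in the analysis. Put $s_\ell=\ell\epsilon$ for $0\le\ell\le q$. The constants $L_\ell$ are fixed after Lemma 3.2.

**Definition 3.1.** (Cell). *A cell of level $\ell$ and depth $h$ consists of hypergraphs $\emptyset\ne X\subseteq W\in\mathcal L_h$ over some $J$, and numbers $\hat t_i$ for $i\in J$, such that:*

*(a) $|V_i(X)|\le\hat t_i$, and every vertex of $V_i(X)$ has degree at least $|X|/(2r\hat t_i)$ in $X$;*

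*(b) every vertex of $V_i$ has degree at most $n^\tau|W|/|V_i(W)|$ in $W$;*

*(c) every nonempty $Y\subseteq W$ in $\mathcal L_{h+L_\ell}$ satisfies $|X\cap Y|\le n^{2\tau}|X|\,(|Y|/|W|)^{s_\ell}$.* □

**Lemma 3.2.** *There is a constant $c_1=c_1(r,\epsilon)$ with the following property. Given $\ell$ and $\emptyset\ne X_0\subseteq W_0\in\mathcal L_h$, there is a cell of level $\ell$ and depth between $h$ and $h+c_1(L_\ell+1)$, with $X\subseteq X_0$, $W\subseteq W_0$, $\hat t_i\le|V_i(X_0)\cap V_i(W)|$ and*
$$|X|/|W|^{s_\ell}\ge n^{-\tau}\,|X_0|/|W_0|^{s_\ell}.$$

*Proof.* Let $s=s_\ell$ and $c_0=16r^2/\tau$. We start from $(W_0,X_0,h)$ and proceed in three phases.

First, while some $Y\subseteq W$ in $\mathcal L_{h+L_\ell+c_0}$ has $|X\cap Y|>n^\tau|X|(|Y|/|W|)^s$, replace $(W,X,h)$ by $(Y,X\cap Y,h+L_\ell+c_0)$. This increases $|X|/|W|^s$. It also multiplies $|X|/|W|$ by more than $n^\tau$, so it happens at most $3r/\tau$ times.

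Second, while (b) fails for some $i$, split $W$ according to whether the $i$th vertex has degree above $n^{\tau/2}|W|/|V_i(W)|$. Keep the side that holds at least half of $X$. Either $|V_i(W)|$ or the maximum degree in $V_i$ drops by a factor $n^{\tau/2}$. None of these $2|J|$ quantities ever increases, and their product lies in $[1,n^{4r^2}]$. So there are at most $8r^2/\tau$ splits, each taking two rounds. We add $c_0$ to the depth.

Third, set $\hat t_i=|V_i(X)|$ and $x=|X|$. Repeatedly delete from $X$ the tuples at any vertex of $V_i$ whose degree is below $x/(2r\hat t_i)$. This deletes fewer than $x/2$ tuples and gives (a).

The last two phases only shrink $W$, and they shrink $X$ by a constant factor. Hence the stopping rule of the first phase gives (c), and the displayed inequality holds. □

We set $L_q=2$ and $L_\ell=c_1(L_{\ell+1}+1)+r+10$. Condition (c) passes from tuples to vertices as follows.

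**Lemma 3.3.** *In a cell of level $\ell$ and depth $h$, every nonempty $Q\subseteq V_i$ in $\mathcal L_{h+L_\ell-1}$ satisfies*
$$|V_i(X)\cap Q|\le n^{4\tau}\,\hat t_i\,(|Q|/|V_i(W)|)^{s_\ell}.$$
*In particular, $|V_i(W)|^{s_\ell}\le n^{4\tau}\hat t_i$.*

*Proof.* Let $Y$ consist of the tuples of $W$ that meet $Q$. By (b), $|Y|/|W|\le n^\tau|Q|/|V_i(W)|$. By (a), $|X\cap Y|\ge|V_i(X)\cap Q|\cdot|X|/(2r\hat t_i)$. Now apply (c). For the last statement, let $Q$ be a single vertex of $V_i(X)$. □

### 3.3 Chains of Cells

Let $(W,X)$ be a cell over $J$ of level $\ell<q$ and depth $h$. Suppose that $X_0\subseteq W_0\in\mathcal L_{h+r+5}$ are hypergraphs over $J'\subseteq J$ with
$$|W_0|\le|W|,\quad|X_0|\ge2^{-r}|X|,\quad V_i(W_0)\subseteq V_i(W),\quad V_i(X_0)\subseteq V_i(X).\tag{1}$$
One such choice is $(W_0,X_0)=(W,X)$. Apply Lemma 3.2 at level $\ell+1$ to $W_0$ and the unused part of $X_0$, repeatedly, until at least half of $X_0$ is used. We call the resulting cells $(W',X')$ the *children* of $(W,X)$.

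The sets $X'$ of the children are disjoint, and their depths are at most $h+L_\ell-5$. Lemma 3.2, and Lemma 3.3 with $Q=V_i(W')$, give
$$\frac{|X'|}{|X|}\ge n^{-2\tau}\Big(\frac{|W'|}{|W|}\Big)^{s_{\ell+1}},\qquad\frac{\hat t_i'}{\hat t_i}\le n^{4\tau}\Big(\frac{|V_i(W')|}{|V_i(W)|}\Big)^{s_\ell}.\tag{2}$$

The *root* is the cell of level 0 that Lemma 3.2 extracts from the hidden solution inside the input hypergraph. A *chain* is a sequence of cells $(W_\ell,X_\ell)$ over $J_\ell$ that starts at the root, with each cell a child of the previous one. Along a chain $\hat t_{i,\ell}\le t_i$. We write $a_{i,\ell}=\log|V_i(W_\ell)|$, which lies in $[0,1]$ and is nonincreasing in $\ell$.

**Lemma 3.4.** *For a chain of levels $0,\dots,m$ and $i\in J_m$, we have $\epsilon\sum_{\ell=0}^ma_{i,\ell}\le\mu_i+O(\epsilon)$.*

*Proof.* Let $\Phi_\ell=\log\hat t_{i,\ell}-s_\ell a_{i,\ell}$. By (2), $\Phi_{\ell+1}\le\Phi_\ell-\epsilon a_{i,\ell+1}+4\tau$. Also $\Phi_0\le\mu_i$, and $\Phi_m\ge-4\tau$ by Lemma 3.3. Sum over $\ell$, using $q\tau=\epsilon$. □

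## 4. INDEPENDENT SELECTIVITIES

We prove a tradeoff between the number of vertices used and the number of edges spanned.

**Theorem 4.1.** *Let $\epsilon\le\alpha\le1$ and $\beta\ge0$ satisfy*
$$\alpha+\beta\ge(r-1)(1-\alpha)^2/4.\tag{3}$$
*Then the spanning problem has a deterministic polynomial-time $(n^{\alpha+5\epsilon},\,n^{-\beta-O(\epsilon)})$-solver.*

### 4.1 Algorithm

Let $\lambda=\lambda(r)$ be a large constant. Our target number of edges and our target degrees are
$$k^*=k\,n^{-\beta-\lambda\epsilon},\qquad d_j=k^*/(n^\alpha t_j).$$
Call a hypergraph *small* if it has fewer than $n^{4\epsilon}k^*$ edges, and *large* otherwise.

For $I\subseteq[r]$, the *$I$-core* of a hypergraph is its largest subhypergraph in which, for each $j\in I$, every used vertex of $V_j$ has degree at least $d_j$. It is found by deleting low-degree vertices. A union of $I$-cores satisfies the same degree bounds. We add one library operation: for every $W\in\mathcal L_h$ and every $I$, round $h+1$ forms the union of the $I$-cores of all small $Y\subseteq W$ in $\mathcal L_h$.

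> **Algorithm *Span***
> 1. build the library from $E$
> 2. for each hypergraph $W$ in the library
> 3. &emsp;for $i=1,\dots,r$ in turn, keep the $\lceil n^\alpha t_i\rceil$ vertices of $V_i$ of highest current degree; record the result
> 4. &emsp;for each $I$ and $h$, unite the $I$-cores of the small $Y\subseteq W$ in $\mathcal L_h$ one at a time, stopping once there are $k^*$ edges; record the result
> 5. return a recorded hypergraph with at least $k^*$ edges and at most $n^{\alpha+5\epsilon}t_i$ vertices in each $V_i$

**Figure 1: Algorithm for Independent Selectivities**

### 4.2 Analysis

Line 3 keeps at least $|W|\prod_i\min(1,n^\alpha t_i/|V_i(W)|)$ edges. If it ever keeps $k^*$ edges, we are done. So we assume that every $W$ in the library satisfies
$$\log|W|-\log k^*<\sum_i\big(\log|V_i(W)|-\alpha-\mu_i\big)^+.\tag{4}$$
All cells in this section are over $[r]$, and children are formed with $(W_0,X_0)=(W,X)$. The key fact is that the hidden solution keeps high degrees in $V_j$ for as long as $V_j(W)$ is too big to buy.

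**Lemma 4.2.** *Assume (4). If a chain of levels $0,\dots,m+1$ has $a_{j,m}>\alpha+\mu_j$, then every vertex of $V_j(X_{m+1})$ has degree at least $d_j$ in $X_{m+1}$.*

*Proof.* We measure the degrees in $W_\ell$ and in $X_\ell$ against the target, by setting
$$A_\ell=\log\frac{|W_\ell|}{d_j\,|V_j(W_\ell)|},\qquad\hat A_\ell=\log\frac{|X_\ell|}{d_j\,\hat t_{j,\ell}}.$$
Since $X_\ell\subseteq W_\ell$, conditions (a) and (b) give $\hat A_\ell\le A_\ell+2\tau$. The root has $|X_0|\ge n^{-\tau}k$, so $\hat A_0\ge\alpha+\beta+\lambda\epsilon-\tau$. By (2),
$$\hat A_{\ell+1}-s_\ell A_{\ell+1}\ \ge\ \hat A_\ell-s_\ell A_\ell-\epsilon\log\frac{|W_\ell|}{|W_{\ell+1}|}-6\tau .$$
We sum this over $\ell=0,\dots,m$, using $s_0=0$ and $|W_0|\le n^{3r}$:
$$\hat A_{m+1}-s_mA_{m+1}\ \ge\ \alpha+\beta+\lambda\epsilon-\epsilon\sum_{\ell=1}^mA_\ell-O(\epsilon).\tag{5}$$

For $\ell\le m$ we have $a_{j,\ell}>\alpha+\mu_j$. Moving the $j$th term of (4) to the left side gives
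$$A_\ell<\sum_{i\ne j}(a_{i,\ell}-\alpha-\mu_i)^+\le\sum_{i\ne j}a_{i,\ell}\,(1-\alpha-\mu_i)^+,$$
where the second step uses $a_{i,\ell}\le1$. By Lemma 3.4,
$$\epsilon\sum_{\ell=1}^mA_\ell\le\sum_{i\ne j}\mu_i(1-\alpha-\mu_i)^++O(\epsilon)\le\frac{(r-1)(1-\alpha)^2}{4}+O(\epsilon).$$
Together with (3), (5) and $A_{m+1}\ge\hat A_{m+1}-2\tau$, this yields $(1-s_m)\hat A_{m+1}\ge\lambda\epsilon-O(\epsilon)$. Since $0\le s_m<1$, we get $\hat A_{m+1}\ge\epsilon$ when $\lambda$ is large enough. By (a), the degrees in question are at least $n^\epsilon d_j/(2r)\ge d_j$. □

*Proof of Theorem 4.1.* By (2), a child of the root has $|X_1|\ge kn^{-O(\epsilon)}$, so its $W_1$ is large when $\lambda$ is large enough. Descend through large children for as long as possible. Let $(W,X)$ be the last cell reached, with level $m\ge1$ and depth $h$.

If $m=q$, Lemma 3.3 gives $|V_i(W)|\le n^{4\tau}t_i\le n^\alpha t_i$ for all $i$. Since $W$ is large, this contradicts (4). Hence $m<q$, and all children of $(W,X)$ are small.

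Let $I=\{j:a_{j,m}>\alpha+\mu_j\}$. Let $Y^*$ be the union of the $I$-cores of all small $Y\subseteq W$ in $\mathcal L_{h+L_m-1}$. By Lemma 4.2, each child $(W',X')$ has $X'$ inside the $I$-core of $W'$. Thus $Y^*$ contains at least half of $X$.

Now $Y^*\in\mathcal L_{h+L_m}$. If $|Y^*|<k^*$, then (c) and $s_m\ge\epsilon$ would give
$$|X\cap Y^*|\le n^{2\tau}n^{-4\epsilon^2}|X|<|X|/2,$$
a contradiction. So Line 4 reaches $k^*$ edges, and it stops with at most $2n^{4\epsilon}k^*$ edges. For $j\in I$, the degree bound leaves at most $2n^{4\epsilon}k^*/d_j\le n^{\alpha+5\epsilon}t_j$ vertices in $V_j$. For $i\notin I$, all of $V_i(W)$ has at most $n^\alpha t_i$ vertices. □

The value $\alpha=\theta_r$ solves $\alpha=(r-1)(1-\alpha)^2/4$, so it allows $\beta=0$. Lemma 2.2 now gives our first main result, after rescaling $\epsilon$.

**Theorem 4.3.** *For all constants $r\ge2$ and $\epsilon>0$, queries of width $r$ with independent selectivities at most 1 have a deterministic polynomial-time $O(n^{\theta_r+\epsilon})$-approximation.* □

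In *minimum $p$-union* we seek the fewest vertices that span $p$ edges. In *densest $k$-subhypergraph* we seek $k$ vertices that span the most edges.

**Corollary 4.4.** *On $r$-uniform hypergraphs with $n$ vertices, for constants $r$ and $\epsilon$, these problems have polynomial-time approximations of ratio $O(n^{\theta_r+\epsilon})$ and $O(n^{(r-1)/4+\epsilon})$ respectively.*

*Proof.* Let each $V_i$ be a copy of the vertex set, order each edge arbitrarily, and guess the optimal value. For the first problem, run *Span* with $(\alpha,\beta)=(\theta_r,0)$, delete the edges found, reduce $p$ accordingly, and repeat. This ends after $n^{O(\epsilon)}$ rounds. For the second, use $(\alpha,\beta)=(\epsilon,(r-1)/4)$. Split the output into $n^{O(\epsilon)}$ groups of at most $\lfloor k/r\rfloor$ vertices, and keep the best $r$ groups. □

### 4.3 Hardness of Approximation

The *Hypergraph Dense versus Random conjecture* [8, Conjecture 1.5] concerns constants $1<u<r$, a sufficiently small $\epsilon>0$, and any $t$ with $t^{u-\epsilon}\le n^{u/2}$. It states that no polynomial-time algorithm distinguishes, with high probability, a random $r$-uniform hypergraph of edge probability $n^{u-r}$ from a hypergraph in which some $t$ vertices span $\Theta(t^{u-\epsilon})$ edges. Applying the reduction of [3] to it shows that Theorem 4.3 is tight.

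**Theorem 4.5.** *Under this conjecture, for no constants $r\geq2$ and $\theta<\theta_r$ do queries of width $r$ with independent selectivities have a polynomial-time $O(n^\theta)$-approximation.*

*Proof.* Take $u=\sqrt r$ and $t=n^{1/(\sqrt r+1)}$, and let $k=\Theta(t^{u-\epsilon})$ be the planted number of edges. Each vertex becomes an operator of cost 1 and selectivity 1. Each edge becomes a free filter of selectivity $n^{-1/k}$ that must follow its vertices. In the dense case some plan costs at most $t+1$.

In the random case, let $z=\lfloor kn^{-\epsilon}\rfloor$. Since $z^{r-1}\le n^{r-u}$, a set of $z$ vertices spans at most $z$ edges in expectation. By Chernoff and union bounds, with high probability every such set spans $O(z\ln n)$ edges. So an item survives the first $z$ vertex operators of any plan with probability $1-o(1)$. The gap is $\Omega(z/t)=n^{\theta_r-O(\epsilon)}$. □

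## 5. CORRELATED SELECTIVITIES

Algorithm *Span* gets credit for every edge it finds. Under correlation, many edges may drop the same items, and a different algorithm is needed.

**Theorem 5.1.** *For every $0<K<27/8$ and every sufficiently large constant $r$, queries of width $r$ with an explicit distribution of items have a randomized polynomial-time $O(n^{1-\sqrt{K/r}})$-approximation.*

### 5.1 Algorithm

We solve the covering problem. Put
$$\delta=\sqrt{K/r},\qquad\alpha=1-\delta,\qquad\eta_i=(\delta-\mu_i)^+,\qquad\eta(J)=\sum_{i\in J}\eta_i.$$
A *sample* contains each vertex of $V_i$ independently with probability $n^{-\eta_i}$. It has at most $n^\alpha t_i$ vertices of $V_i$ in expectation.

A *fragment* with respect to a vertex set $B$ is a pair $(b,F)$, where $b$ is an item and $F$ is an inclusion-minimal set such that $B\cup F$ covers $b$. Its *type* is the set of $i$ for which $F$ meets $V_i$. The fragments of type $J$ form a hypergraph over $J$, with each tuple tagged by its item.

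**Lemma 5.2.** *Fix $B$ and let $S$ be a sample. With probability at least $1/2$, for every $J$ there are at most $2^{r+1}kn^{\eta(J)}$ fragments of type $J$ with respect to $B\cup S$.*

*Proof.* Fix $b$ and $J$, and suppose that $(b,F)$ is such a fragment. By minimality, every edge $e$ of $b$ inside $B\cup S\cup F$ has $e\setminus(B\cup S)=F$. So $F$ is the $J$-part of any such edge, and the set $S\cup F$ determines the pair $(S,F)$. The outcome $S$ is at most $n^{\eta(J)}$ times as likely as the outcome $S\cup F$. Hence $b$ has at most $n^{\eta(J)}$ fragments of type $J$ in expectation. Markov's inequality and a union bound over $J$ finish the proof. □

The input hypergraph consists of all pairs $(b,e)$ in which $e$ is an edge of item $b$. We add two library operations. First, each round draws $\lceil\ln^2n\rceil$ fresh samples. Second, from $W$, $B$ and $J$ we form $\mathrm{Frag}(W,B,J)$. This is the set of type-$J$ fragments $(b,F)$ with respect to $B$ for which $F\subseteq F'$ for some $(b,F')\in W$.

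With high probability, two events hold. Every vertex set $B\in\mathcal L_h$ has a sample of round $h+1$ that satisfies Lemma 5.2. And all samples together have at most $n^{\alpha+\epsilon}t_i$ vertices in each $V_i$. We assume both.

> **Algorithm *Cover***
> 1. build the library, and buy all its samples
> 2. form the prefix tree of all sequences of at most $q+1$ library vertex sets, where appending $Q$ costs $\sum_i|Q\cap V_i|/t_i$
> 3. join a sequence to an item, at no cost, if its sets and the samples together cover that item
> 4. find a cheap directed Steiner tree that reaches $\gamma k$ items, and buy its sets

**Figure 2: Algorithm for Correlated Selectivities**

Here $\gamma=\gamma(r,\epsilon)>0$ is a constant that the analysis supplies. Line 4 uses the result of Charikar et al. [4]: for fixed $\epsilon$, the cheapest arborescence that reaches a given number of $k$ terminals can be approximated within $O(k^\epsilon)$ in polynomial time.

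### 5.2 Analysis

We exhibit a cheap Steiner tree by growing a tree of cells. The hidden solution consists of one pair $(b,e)$ with $e\subseteq T$ for each item that $T$ covers. Each cell $(W,X)$ of depth $h$ carries a vertex set $B\in\mathcal L_h$ such that $B\cup F$ covers $b$ for all $(b,F)\in X$. At the root, $B=\emptyset$.

Consider a cell over $J$, and let $x=\log(k/|X|)$. Call $i\in J$ *closed* if
$$\log|V_i(W)|\le\alpha+\mu_i-x+\epsilon,\tag{6}$$
and *open* otherwise. The cell buys $V_i(W)$ for every closed $i$. Add these sets to $B$, then add a sample that satisfies Lemma 5.2, and call the result $B'$.

Shrink each $(b,F)\in X$ to a fragment with respect to $B'$. Let $J'$ be the most common type, and let $X_0$ consist of the shrunken pairs of that type. Only open coordinates occur in $J'$. If $J'=\emptyset$, the cell is a leaf and $B'$ covers the items of $X_0$. Otherwise we put $W_0=\mathrm{Frag}(W,B',J')\in\mathcal L_{h+r+5}$. This satisfies (1), and we form children, each carrying $B'$.

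**Lemma 5.3.** *If $r$ is large and $\epsilon$ is small in terms of $r$, every cell has $x<\alpha$.*

*Proof.* Suppose not, and take a chain whose first cell with $x_m\ge\alpha$ has level $m$. Put $y_\ell=\alpha-x_\ell$ for $\ell<m$, and $y_m=0$. These numbers are nonincreasing. We have $x_0\le\epsilon$, and $x_1=O(\epsilon)$ by (2), so $m\ge2$. Choose $\zeta>0$, depending only on $K$, with $K(1+\zeta)^2<27/8$. Define
$$\omega_\ell=(1+\zeta)\delta-\epsilon\sum_{l<\ell}y_l,\qquad D_\ell=\frac{y_\ell-y_{\ell+1}}{s_{\ell+1}}.$$
We bound $\sum_{\ell=1}^{m-1}D_\ell/\omega_{\ell+1}$ from above and from below.

*Upper bound.* Let $i\in J_\ell$ with $\ell\ge1$. Then $i$ was open at all earlier levels. Being open at the root gives $\mu_i<\delta$, and being open at level $l$ gives $a_{i,l}>y_l$. By Lemma 3.4,
$$0<\eta_i=\delta-\mu_i\le\omega_\ell-\zeta\delta+O(\epsilon).$$
For small $\epsilon$, it follows that $\eta_i\le\omega_{\ell+1}$ whenever $i\in J_\ell$ and $1\le\ell<m$. Since $J_m\ne\emptyset$, it also follows that $\omega_m\ge\zeta\delta/2$.

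Let $M_\ell=\log(|W_\ell|/k)$. Lemma 5.2 gives $M_\ell\le\eta(J_\ell)+\tau$ for $\ell\ge1$, and $X_m\subseteq W_m$ gives $M_m\ge-x_m$. By (2),
$$(x_{l+1}-x_l)/s_{l+1}\le M_l-M_{l+1}+2\epsilon.$$
Therefore, for $1\le\ell<m$,
$$\sum_{l=\ell}^{m-1}D_l\le M_\ell+x_m+2-\frac{x_m-\alpha}{s_m}\le\eta(J_\ell)+4.$$
The weights $1/\omega_{\ell+1}$ are positive and increasing. For $i\in J_1$, let $\ell(i)$ be the last $\ell<m$ with $i\in J_\ell$. Summation by parts gives
$$\sum_{\ell=1}^{m-1}\frac{D_\ell}{\omega_{\ell+1}}\le\sum_{i\in J_1}\frac{\eta_i}{\omega_{\ell(i)+1}}+\frac4{\omega_m}\le r+\frac8{\zeta\delta}.\tag{7}$$

*Lower bound.* Consider the potential
$$\Psi_\ell=\frac{27}8\cdot\frac{y_\ell^2}{(\omega_\ell+s_\ell y_\ell)^2}.$$
Note that $\omega_\ell+s_\ell y_\ell=\omega_{\ell+1}+s_{\ell+1}y_\ell$. For fixed $\omega,s>0$, the AM–GM inequality gives $(\omega+sy)^3\ge\frac{27}4\omega^2sy$. Hence
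$$\frac{d}{dy}\Big[\frac{27}8\frac{y^2}{(\omega+sy)^2}\Big]=\frac{27}4\frac{\omega y}{(\omega+sy)^3}\le\frac1{s\omega}.$$
Integrating from $y_{\ell+1}$ to $y_\ell$ gives $\Psi_\ell-\Psi_{\ell+1}\le D_\ell/\omega_{\ell+1}$. Since $\Psi_m=0$, the left side of (7) is at least
$$\Psi_1\ge\frac{27}8\cdot\frac{(\alpha-O(\epsilon))^2}{K(1+\zeta)^2}\;r.$$
For large $r$ and small $\epsilon$, this exceeds $r$ by a fixed factor. The right side of (7) is $r+O(\sqrt r)$, a contradiction. □

*Proof of Theorem 5.1.* At level $q$, Lemmas 3.3 and 5.3 show that every coordinate is closed. So the tree of cells ends by level $q$. The root holds a constant fraction of the hidden solution, because at level 0 the first phase of Lemma 3.2 does nothing. Each cell covers, or passes to its children, at least a $2^{-r-1}$ fraction of its items. The leaves therefore cover $\gamma k$ items for a constant $\gamma$.

Cells of the same level have disjoint sets of items, so their values $n^{-x}$ sum to at most 1. By (6), together they buy at most $n^{\alpha+\epsilon}t_i$ vertices of $V_i$, counted with multiplicity. Thus Line 4 has a solution of cost $O(n^{\alpha+\epsilon})$, and *Cover* is an $(n^{\alpha+O(\epsilon)},\gamma)$-solver. Apply Lemma 2.2, running the argument with a slightly larger $K$ to absorb the $O(\epsilon)$. □

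### 5.3 Hardness of Approximation

We now construct queries on which the inequalities of Lemma 5.3 are nearly tight. Each query is computed from a table of random entries and from public randomness. A *test of degree $d$* is a sum of real functions, each of which depends on at most $d$ entries of the table. A test may depend arbitrarily on the public randomness.

**Theorem 5.4.** *For every $K>27/8$ and every sufficiently large constant $r$, there are efficiently samplable distributions $\mathbb P$ and $\mathbb Q$ on tables, defining correlated queries of width at most $r$, with the following properties.*

*(i) Under $\mathbb P$, the optimal plan costs $O(1)$.*

*(ii) Under $\mathbb Q$, with high probability every plan costs $\Omega(n^{1-\sqrt{K/r}})$.*

*(iii) For some $d=n^{\Omega(1)}$, with high probability over the public randomness, every test $f$ of degree $d$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$.*

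*Proof.* **Parameters.** Let $L$ be a large constant and $\xi\in(0,1)$ a small one, both depending only on $K$. Put $\Delta=L\sqrt{K/r}<1$. For $1\le j\le L$, let $z_j=L-j+2$ and
$$g_j=\Delta\,\frac{z_j^{1/3}-(z_j-1)^{1/3}}{(L+1)^{1/3}},\qquad\chi_j=\sum_{l<j}g_l+z_jg_j,\qquad e_j=\Delta-\chi_j.$$
The $g_j$ increase with $j$. Telescoping gives
$$e_j=\Delta\,\frac{z_j(z_j-1)^{1/3}-(z_j-1)z_j^{1/3}}{(L+1)^{1/3}}>0.$$
As $z_j$ grows, $\Delta^2/(g_je_j)\sim\frac92z_j^{1/3}(L+1)^{2/3}$. Hence $\sum_j\Delta^2/(g_je_j)\sim\frac{27}8L^2$ as $L\to\infty$. Now set $\kappa=1/(2L)$ and
$$u_j=\Big\lceil\frac{1+\xi}{g_j}\Big\rceil+2,\qquad w=\Big\lceil\frac{2+\sum_ju_j}{\kappa}\Big\rceil,\qquad r_j=\Big\lceil\frac{u_j+2}{e_j}\Big\rceil+Lw.$$
Then $\sum_jr_j\le(1+\xi)\sum_j1/(g_je_j)+O(\sqrt r)$. Since $K>27/8$, this is at most $r$ for suitable $L$ and $\xi$ and all large $r$.

**The table.** There are $r_j$ *coordinates* in group $j$. Each coordinate of group $j$ owns $L+1$ *slots*: one at every depth $l<j$, followed by $z_j$ at depth $j$.

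Let $N\to\infty$. A *node* of depth $l\le L$ is a string $v\in[N]^l$. An *entry* is a pair $(v,m)$ with $m\in\prod_{l'\le l}[N^{u_{l'}}]$. Nodes and entries form trees under truncation. An entry of depth $l$ stores one symbol of $\mathbb Z_N$ for each slot of depth $l$.

Under $\mathbb Q$, all symbols are uniform and independent. To define $\mathbb P$, give each node of depth $l$ a public random *address* in $[\lceil N^{g_l}\rceil]$ for each slot of that depth. Draw a secret uniform symbol for every pair of a slot and an address. Draw a secret uniform value in $[N^{u_l}]$ for every node of depth $l$. The values along the path to $v$ single out one *planted* entry $(v,m)$. This entry stores the secret symbols at the addresses of $v$. All other entries are as under $\mathbb Q$.

**The query.** Let $\nu=N^L$. Each coordinate $i$ of group $j$ has its own set $V_i$ of $\nu$ expensive operators, of cost $N^{-\chi_j}$, which drop nothing. It also has a public random function $\phi_i:\mathbb Z_N^{L+1}\to V_i$. Thus $n=\Theta(\nu)$.

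The items are the $\nu$ leaves, all equally likely. Each entry $(v,m)$ of depth $L$ gives a free filter that drops only $v$. Its prerequisite in $V_i$ is $\phi_i$ of the symbols in the slots of $i$ along the path to $(v,m)$.

**Proof of (i).** The planted filters drop every item. For a coordinate of group $j$ they need $O(N^{\chi_j})$ operators, so their total cost is $O(1)$.

**Proof of (ii).** A set $U$ of cost at most $\nu N^{-\Delta}$ has $|U\cap V_i|\le\nu N^{-e_j}$ for each $i$ in group $j$. We show that, with high probability, every $U$ with these bounds covers $o(\nu)$ leaves. Every plan then costs at least $(1-o(1))\nu N^{-\Delta}$, which is (ii). We use the fact that a binomial variable of mean at most $M$ reaches $6M$ with probability at most $2^{-6M}$.

*Step 1: few prefixes are heavy.* For $i$ in group $j$, a string of $j-1$ symbols has $\Gamma=N^{z_j}$ completions. Call it *heavy* if $\phi_i$ maps more than a fraction $6N^{-e_j}$ of them into $U$.

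Let $h=\lceil(\nu/\Gamma)\log_2\nu\rceil$ and $M=h\Gamma N^{-e_j}$. There are at most $2^{3M}$ ways to choose $U\cap V_i$ and $h$ strings. For each choice, all $h$ strings are heavy with probability at most $2^{-6M}$. So with high probability every $U$ has fewer than $h$ heavy strings, and these form a fraction at most $N^{-1/2}$ of all strings.

*Step 2: few leaves can use many heavy prefixes.* Call the heavy strings *bad* for $i$. Recursively, call a shorter string bad if more than a fraction $N^{-\kappa}$ of its one-symbol extensions are bad. At every length the bad fraction is at most $N^{-1/2+(L-1)\kappa}=N^{-\kappa}$. In particular, the empty string is not bad.

Call a node $v$ of depth $l$ *spoiled* if some entry $(v,m)$ has $w$ coordinates, in groups beyond $l$, whose string is bad at length $l$ but not at length $l-1$. Fix the bad sets of these two lengths, and all shallower entries. The nodes of depth $l$ are then spoiled independently, each with probability at most $2^rN^{\sum_ju_j-\kappa w}\le1/N$. So $N^{l-\kappa/2}$ or more of them are spoiled with probability at most $2^{-N^{l-\kappa/2}}$. There are only $\exp(O(N^{l-\kappa}\ln N))$ choices of the bad sets, so a union bound applies.

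Hence, for every $U$, all but $o(\nu)$ leaves have no spoiled node on their path. Any filter of such a leaf has a heavy prefix in at most $Lw$ coordinates.

*Step 3: few of the remaining filters are enabled.* The root entry is *alive*. An entry of depth $j$ is alive if its parent is alive and at least $r_j-Lw$ coordinates of group $j$ have both a non-heavy prefix and a prerequisite in $U$.

Fix $U$, the functions $\phi_i$ and the shallower entries. Each of the $N^{u_j+1}$ children of an alive entry is alive independently, with probability at most
$$2^r(6N^{-e_j})^{r_j-Lw}\le N^{-u_j-1}.$$
Let $e_*=\min_je_j$ and $M=\nu N^{-e_*/2}$. Except with probability $L2^{-M}$, at most $6^jM$ entries of depth $j$ are alive, for every $j$. There are $2^{o(M)}$ sets $U$, so with high probability this holds for all of them. Every covered leaf with no spoiled node on its path has an alive entry. As $6^LM=o(\nu)$, this proves (ii).

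**Proof of (iii).** For a set $S$ of nodes, let $C_l(S)$ count the address collisions at depth $l$. That is, for each slot of depth $l$, take the number of nodes of $S$ at that depth minus the number of their distinct addresses, and add these up. A *subtree* is a set of non-root nodes that is closed under non-root ancestors. There are at most $(4N)^h$ subtrees of size $h$.

Fix a subtree of size $h\le N^{\xi g_1/3}$ and reveal its addresses one at a time. An address of depth $l$ repeats an earlier one of the same slot with probability at most $N^{-(1-\xi/3)g_l}$. So $\sum_lg_lC_l>(1+\xi)h$ has probability at most $2^{O(h)}N^{-(1+\xi/3)h}$. By a union bound, with high probability no subtree of size at most $N^{\xi g_1/3}$ has this property.

Let such a subtree have $h_l$ nodes of depth $l$. Apply the bound to each of its truncations, and sum by parts against the decreasing weights $1/g_l$. This gives
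$$\sum_lC_l\le(1+\xi)\sum_l\frac{h_l}{g_l}\le\sum_l(u_l-2)h_l.\tag{8}$$

Let $d=N^{\xi g_1/3}/L$, and expand $f$ in the characters of the table, which are orthonormal under $\mathbb Q$. By Cauchy–Schwarz, it suffices to show that $\sum_\psi|\mathbb E_{\mathbb P}\psi|^2=o(1)$, where $\psi$ ranges over the nontrivial characters supported on at most $d$ entries.

Given the secret node values, $\psi$ has mean zero unless two conditions hold: all entries in its support are planted, and for every slot and address its frequencies sum to zero. Let $S$ be the set of nodes of the support. Let $\bar S$ be the subtree that $S$ generates, and let $u(\bar S)=\sum_lu_lh_l$. For a given $S$ there are $N^{u(\bar S)}$ supports that can be planted, and each is planted with probability $N^{-u(\bar S)}$. Each admits at most $N^{\sum_lC_l(S)}$ choices of frequencies.

Since $C_l(S)\le C_l(\bar S)$, inequality (8) bounds the contribution of $S$ by $N^{-2|\bar S|}$. A subtree of size $h$ arises from at most $2^h$ sets $S$. The total is therefore at most $\sum_{h\ge1}(8N)^hN^{-2h}=o(1)$. □

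**Corollary 5.5.** *Suppose that, for all $K>27/8$ and all large $r$, no polynomial-time algorithm distinguishes $\mathbb P$ from $\mathbb Q$ with high probability. Then the best approximation exponent for correlated queries of width $r$ is $1-(\sqrt{27/8}+o(1))/\sqrt r$. For large $r$ this is strictly greater than $\theta_r$.*

*Proof.* The cost of a plan can be computed, so an approximation better than the gap between (i) and (ii) would distinguish the distributions. Combine this with Theorem 5.1, and note that $\sqrt{27/8}<2$. □

## 6. CONCLUSIONS

We have studied the ordering of pipelined filters under the sum cost metric when each operator needs at most $r$ of the $n$ expensive operators. For independent selectivities we reached the exponent $(\sqrt r-1)/(\sqrt r+1)$, which is optimal for every constant $r\ge2$ under the Hypergraph Dense versus Random conjecture. For correlated selectivities we reached $1-(\sqrt{27/8}-o(1))/\sqrt r$, and gave low-degree evidence that this is optimal. Ordinary planted hypergraphs thus appear to be the hardest inputs in the first model, but not in the second.

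Several questions remain. We have not determined the exact exponent under correlation for any fixed $r\ge2$, and our results do not address unbounded width. It would be useful to base Corollary 5.5 on a standard assumption. Finally, the degree of our polynomial running times grows very rapidly with $r$ and $1/\epsilon$, so the algorithms are far from practical.

## 7. REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proc. of STOC*, 2010.

[3] J. Burge, K. Munagala, and U. Srivastava. Ordering pipelined query operators with precedence constraints. Technical report, Stanford University, 2005.

[4] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33(1), 1999.

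[5] M. Charikar, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 61(1), 2011.

[6] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca. The densest $k$-subhypergraph problem. *SIAM Journal on Discrete Mathematics*, 32(2), 2018.

[7] E. Chlamtáč, M. Dinitz, and R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. In *Proc. of FOCS*, 2012.

[8] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *Proc. of SODA*, 2017. arXiv:1611.07866.

[9] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proc. of APPROX*, 2023. arXiv:2302.00213.

[10] E. Chlamtáč, P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. In *Proc. of SODA*, 2017.

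[11] A. Dhawan, C. Mao, and A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv preprint, 2023.

[12] O. Etzioni et al. Efficient information gathering on the internet. In *Proc. of FOCS*, 1996.

[13] N. Katz and T. Tao. Some connections between Falconer's distance set conjecture and sets of Furstenburg type. *New York Journal of Mathematics*, 7, 2001.

[14] J. McClintock, J. Mestre, and A. Wirth. Precedence-constrained min sum set cover. In *Proc. of ISAAC*, 2017.

[15] K. Munagala, S. Babu, R. Motwani, and J. Widom. The pipelined set cover problem. In *Proc. of ICDT*, 2005.

[16] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37, 2024.

[17] J. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23(2), 1975.

[18] U. Srivastava, K. Munagala, J. Widom, and R. Motwani. Query optimization over web services. In *Proc. of VLDB*, 2006.

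[19] M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.
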